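# Sample Complexity of Contrastive Learning in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev showed that about $nd$ labeled triplets suffice to learn an embedding of $n$ points into $\ell_p^d$ for integer $p$. We ask whether this holds in every $d$-dimensional normed space.

For exact comparisons it does not. A typical norm on the plane requires $\Theta(n^2)$ samples, as many as an arbitrary distance function. The bound also fails for a standard norm: the earth mover's distance on a square grid of $d$ pixels requires $\Omega(\min(n^2, nd^{4/3-o(1)}))$ samples.

Any constant margin restores the bound for all norms. If the compared distances differ by a factor $1+\alpha$, then $O(\min(n^2,nd\log(2/\alpha)))$ samples suffice, with an absolute constant. In each dimension $d\ge2$, a single norm attains this bound for all $n$ and $\alpha$. In fixed dimension we also give tight bounds for the case when the norm itself is unknown.

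## 1 Introduction

In contrastive learning, a representation of a dataset is inferred from triplets $(x,y^+,z^-)$, each stating that the anchor $x$ is closer to $y$ than to $z$. Alon et al. (2024) studied this task in the PAC model. For $n$ points in $\ell_p^d$, they proved that the sample complexity is $\Theta(\min(nd,n^2))$ for even $p$, and at most a factor $\log n$ larger for odd $p$.

An embedding has $nd$ coordinates, so this looks like a statement about dimension. The proof, however, uses the formula for the norm: comparisons become polynomial inequalities of bounded degree. We study which of these two explanations is the right one.

### 1.1 Our Results

Our question is the following.

> *Do about $nd$ contrastive samples suffice in every $d$-dimensional normed space?*

The answer depends on the *margin* $\alpha$, where the distance to the negative example exceeds $1+\alpha$ times the distance to the positive one. Exact comparisons correspond to $\alpha=0$. In this section the error and confidence parameters are constants, so the sample complexity is proportional to the VC dimension.

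**Table 1.** VC dimension for $n$ points and $d\ge2$. Each entry is capped at $O(n^2)$. For the earth mover's distance (EMD), $d$ is the number of histogram bins.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Worst norm, margin $\alpha$ | $\Omega(nd\log\frac2\alpha)$, Thm. 3.1 | matching, Thm. 3.2 |
| Typical norm, $\alpha=0$ | $\Omega(n^2)$, Thm. 4.1 | matching |
| Worst planar norm, $\alpha=0$ | $\binom n2-O(n^{3/2})$, Thm. 4.2 | $\binom n2-1$ |
| Unknown norm, margin $\alpha$ | $\Omega_d(n\log\frac2\alpha+\alpha^{-(d-1)/2})$, Thm. 4.3 | matching, Thm. 4.3 |
| EMD on the pixel grid, $\alpha=0$ | $nd^{4/3-o(1)}$, Thm. 4.4 | $O(nd^2)$, Thm. 4.4 |
| EMD on the worst planar bins, $\alpha=0$ | $\Omega(nd^2)$, Thm. 4.4 | matching, Thm. 4.4 |

Our main result determines the worst case over all norms.

**Theorem 1.1** (General norms (informal), full statements: Theorems 3.1 and 3.2). *For all $d\ge2$ and $\alpha\in[0,1]$, the largest sample complexity of a $d$-dimensional norm with margin $\alpha$ is $\Theta(\min(n^2,nd\log(2/\alpha)))$.*

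At $\alpha=0$ this equals $\Theta(n^2)$, and most norms attain it.

**Theorem 1.2** (Exact comparisons (informal), full statements: Theorems 4.1 and 4.2). *For $d\ge 2$, all norms on $\mathbb R^d$ outside a meagre set have sample complexity $\Theta(n^2)$. The largest VC dimension of a planar norm is asymptotic to that of arbitrary distance functions.*

Margins are needed even for norms in common use.

**Theorem 1.3** (Earth mover's distance (informal), full statement: Theorem 4.4). *Learning histograms on the $\sqrt d\times\sqrt d$ grid from exact EMD comparisons requires $\Omega(\min(n^2,nd^{4/3-o(1)}))$ samples. For the worst set of $d$ bins in the plane, the sample complexity is $\Theta(\min(n^2,nd^2))$.*

We also consider a learner who does not know the norm. For fixed $d$, this adds a term $\Theta(\alpha^{-(d-1)/2})$ to the sample complexity. At a small constant margin and a suitable dimension $d=\Theta(\log n)$, an unknown norm requires $\Omega(n^2)$ samples, while every known norm requires only $O(n\log n)$.

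**Outline of the techniques.** Two direct approaches to the upper bound fall short. Approximating the norm by a polynomial and counting sign patterns gives $O(nd\log(2d/\alpha))$. Encoding the whole embedding costs an additional $n\log n$ bits and depends on the range of the distances.

We apply each approach to a different part of the embedding. We round the edge vectors of a minimum spanning tree to scalar multiples of points in a fixed net. The net points are counted directly, and the scalars remain real variables. Sign patterns are then counted in $n$ variables instead of $nd$, so the degree of the polynomial is harmless.

The lower bounds for general norms start from Euclidean configurations with many equal distances in distinct directions. A small change of the unit ball breaks these ties independently.

For the pixel grid the norm is fixed, so this freedom is absent. We instead make one distance comparison read one digit of a chosen coordinate, using a minimum-cost flow network. The network needs costs at many different scales, which we obtain from signed sums of square roots.

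### 1.2 Other Previous Work

The closest work is Alon et al. (2024). Their Euclidean margin bounds were sharpened by Arvanitakis et al. (2026), who proved an $O(n/\alpha^2)$ bound and showed that it is tight for $\max(n^{-1/2},d^{-1/2})\le\alpha\le1$. Their proof uses a Gaussian projection, which relies on the Euclidean structure.

A separate line of work concerns classification by a single ball. Balls of a planar norm have VC dimension 3, while in dimension three the VC dimension can be infinite (Naszódi and Taschuk, 2010; Do et al., 2026). Our results show that triplet comparisons are already as hard as possible in the plane. Ivanov et al. (2026) study balls with a margin in $L_p$.

We borrow several ideas.

- Rounding displacements along a tree while correcting earlier errors comes from the metric compression scheme of Indyk and Wagner (2017).
- Polynomial approximation of norms was studied by Barvinok (2003).
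- Our flow network is a version of the one of Zadeh (1973); see also Disser and Skutella (2015).
- Extracting digits from real parameters is a standard source of VC lower bounds (Bartlett et al., 1998).

## 2 Preliminaries

Throughout, $V$ is a dataset of size $n\ge4$, a triplet consists of three distinct elements of $V$, and $|\cdot|$ is the Euclidean norm. We interpret $\log(2/0)$ as $\infty$.

**Definition 2.1** (Shattering with a margin). Let $X$ be a normed space and $\alpha\ge0$. An embedding $f\colon V\to X$ *satisfies $(x,y^+,z^-)$ with margin $\alpha$* if
$$\|f(x)-f(z)\|>(1+\alpha)\|f(x)-f(y)\|.$$
A set of triplets is *shattered* if each of its labelings is satisfied by some embedding. The largest size of a shattered set is $\mathrm{VC}_\alpha(X,n)$. When the norm on $\mathbb R^d$ may also depend on the labeling, we write $\mathrm{VC}^*_\alpha(d,n)$.

The constraints are strict, so embeddings may be perturbed. In particular, we may assume that they are injective.

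**Fact 2.2** (Blumer et al., 1989; Alon et al., 2021). *A total or partial concept class of VC dimension $D\ge2$ has realizable sample complexity $\Omega(D/\epsilon)$ and $O((D/\epsilon)\log(1/\delta))$, for sufficiently small error $\epsilon$ and failure probability $\delta$. The learner may output any classifier.*

An embedding defines a partial concept on the triplets that it separates with margin $\alpha$. We therefore state all results in terms of VC dimension.

**Fact 2.3** (Warren, 1968). *For $m\ge\ell\ge2$, any $m$ real polynomials of degree at most $k$ in $\ell$ variables attain at most $(4ekm/\ell)^\ell$ sign vectors in $\{-1,1\}^m$.*

We also use the following observation from Alon et al. (2024). View a triplet $(x,y,z)$ as an edge joining the pairs $xy$ and $xz$. A cycle of such edges has a contradictory labeling. Hence, for any class of symmetric distances,
$$\text{a shattered set has at most }\tbinom n2-1\text{ triplets}.\tag{1}$$

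Several lower bounds come from the behavior of a single anchor. We say that $X$ *stores $t$ bits with margin $\alpha$* if there are points $y_1,z_1,\dots,y_t,z_t\in X$ such that every labeling of the triplets $(x,y_i,z_i)$ is satisfied with margin $\alpha$ by some $x\in X$.

**Lemma 2.4.** *If $X$ stores $t$ bits with margin $\alpha$, then $\mathrm{VC}_\alpha(X,n)\ge\frac n2\min(t,\lfloor n/4\rfloor)$.*

*Proof.* Fix $\min(t,\lfloor n/4\rfloor)$ of the pairs. Use each remaining data point as an anchor for all these pairs. The anchors can be placed independently. ∎

## 3 Contrastive Learning in General Norms

We begin with the lower bound, which is proved in Appendix A.

**Theorem 3.1** (Lower bound for general norms). *For every $d\ge2$ there is a $d$-dimensional normed space $X_d$ such that, for all $n$ and all $\alpha\in[0,1]$,*
$$\mathrm{VC}_\alpha(X_d,n)=\Omega\big(\min(n^2,\,nd\log(2/\alpha))\big).$$

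No norm is harder than this one by more than a constant factor.

**Theorem 3.2** (Upper bound for general norms). *For every $d$-dimensional normed space $X$, all $n$ and all $\alpha\in[0,1]$,*
$$\mathrm{VC}_\alpha(X,n)=O\big(\min(n^2,\,nd\log(2/\alpha))\big).$$

The constants in both theorems are absolute. The main step in the upper bound is the next lemma. Fix a root $o\in V$, and write $\pi(v)$ for the parent of $v$ in a tree rooted at $o$.

**Lemma 3.3** (Rounding). *Let $0<\eta\le1/2$, and let $W$ be an $\eta$-net of the ball of radius 2 in $X$. Let $G$ be a connected graph on $V$, and let $f\colon V\to X$ be injective. There are a spanning tree $T$ of $G$, vectors $w_v\in W$ and reals $\lambda_v$ such that the map defined by*
$$g(o)=0,\qquad g(v)=g(\pi(v))+\lambda_vw_v$$
*satisfies, for every edge $uv$ of $G$,*
$$\|(g(u)-g(v))-(f(u)-f(v))\|\le8\eta\|f(u)-f(v)\|.$$

*Proof.* Give each edge $uv$ the length $\|f(u)-f(v)\|$, and let $T$ be a minimum spanning tree. Let $\lambda_v$ be the smallest integer power of two that is at least the length of $v\pi(v)$. Put $\lambda_o=\infty$.

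For a power of two $\lambda$, let $\mathrm{top}_\lambda(v)$ be the first vertex $u$ with $\lambda_u>\lambda$ on the path from $v$ to $o$, including $v$ itself. For $v\ne o$, put
$$a(v)=\mathrm{top}_{\lambda_v}(v)=\mathrm{top}_{\lambda_v}(\pi(v)).$$

Write $E=g-f$. We choose the vectors $w_v$ in order of depth so that
$$\|E(v)-E(a(v))\|\le\eta\lambda_v.\tag{2}$$
If (2) holds at all non-root vertices on the path from $v$ to $o$, then for every power of two $\lambda$,
$$\|E(v)-E(\mathrm{top}_\lambda(v))\|\le2\eta\lambda.\tag{3}$$
Indeed, the sequence $v,a(v),a(a(v)),\dots$ passes through $\mathrm{top}_\lambda(v)$. The values $\lambda_u$ at its earlier vertices are distinct powers of two, each at most $\lambda$. Summing (2) gives (3).

To choose $w_v$, consider
$$z=f(v)-f(\pi(v))+E(a(v))-E(\pi(v)).$$
Applying (3) to $\pi(v)$ gives $\|z\|\le(1+2\eta)\lambda_v\le2\lambda_v$. Choose $w_v\in W$ with $\|\lambda_vw_v-z\|\le\eta\lambda_v$. Since $E(v)-E(a(v))=\lambda_vw_v-z$, condition (2) holds at $v$.

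Finally, let $uv$ be an edge of $G$ of length $\ell$, and let $\lambda\in[\ell,2\ell)$ be a power of two. By minimality of $T$, every edge on the tree path from $u$ to $v$ has length at most $\ell$. Thus $\mathrm{top}_\lambda(u)=\mathrm{top}_\lambda(v)$, and (3) gives $\|E(u)-E(v)\|\le4\eta\lambda\le8\eta\ell$. ∎

*Proof of Theorem 3.2.* By (1), we may assume $\alpha>0$. We show that for any set $Q$ of $m\ge n$ triplets, the number of labelings satisfiable with margin $\alpha$ is at most
$$(m/n)^{2n}(2/\alpha)^{Cnd},\tag{4}$$
where $C$ is an absolute constant. If $Q$ is shattered, then $u=m/n$ satisfies $2^u/u^2\le(2/\alpha)^{Cd}$, which proves the theorem.

Set $\eta=\alpha/40$. By the usual volume bound, the net $W$ in Lemma 3.3 can be chosen with $|W|\le(5/\eta)^d$. Likewise, the dual unit ball contains an $\eta$-net $A$ with $|A|\le(3/\eta)^d$. Choose an even integer $k=O(d/\eta^2)$ with $|A|^{1/k}\le1+\eta$. The polynomial $P(x)=\sum_{a\in A}a(x)^k$ then satisfies
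$$(1-\eta)\|x\|\le P(x)^{1/k}\le(1+\eta)\|x\|.$$

Let $G$ contain the edges $xy$ and $xz$ for every $(x,y,z)\in Q$, together with a fixed spanning tree on $V$. It has at most $3m$ edges, and hence at most $(3em/n)^n$ spanning trees.

Suppose that $f$ satisfies a labeling of $Q$ with margin $\alpha$, and let $g$ be given by Lemma 3.3. Since
$$(1-\eta)(1-8\eta)(1+\alpha)\ge(1+\eta)(1+8\eta),$$
every labeled triplet $(x,y^+,z^-)$ satisfies
$$P(g(x)-g(z))-P(g(x)-g(y))>0.$$
For fixed $T$ and $(w_v)$, the map $g$ is linear in the variables $\lambda_v$. The labeling is therefore a sign vector of $m$ fixed polynomials of degree at most $k$ in at most $n$ variables. By Fact 2.3, the total number of labelings is at most
$$\left(\frac{3em}n\right)^n\left(\frac5\eta\right)^{nd}\left(\frac{4ekm}n\right)^n.$$
This implies (4). ∎

The proof never uses that the two compared pairs share an anchor, so it also applies to quadruplets.

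## 4 Extensions

**Typical norms.** The norms on $\mathbb R^d$ form a complete metric space under the distance $\sup_{x\ne0}\big|\log(\|x\|/\|x\|')\big|$. The next two results are proved in Appendix B.

**Theorem 4.1** (Typical norms). *Let $d\ge2$. Every norm on $\mathbb R^d$ outside a meagre set satisfies $\mathrm{VC}_0(X,n)\ge\frac n2\lfloor\frac n4\rfloor$ for all $n$.*

**Theorem 4.2** (Planar norms). *For every $n$ there is a norm on $\mathbb R^2$, arbitrarily close to the Euclidean norm, with $\mathrm{VC}_0(X,n)\ge\binom n2-O(n^{3/2})$.*

**Learning the norm.** If the norm is unknown, its shape contributes a term that does not depend on $n$. The proof is also in Appendix B.

**Theorem 4.3** (Unknown norm). *For fixed $d\ge2$ and all $\alpha\in(0,1]$,*
$$\mathrm{VC}^*_\alpha(d,n)=\Theta_d\Big(\min\big(n^2,\ n\log(2/\alpha)+\alpha^{-(d-1)/2}\big)\Big).$$
*Moreover, for every $d\ge2$ and $0<\alpha\le2^{-16}$,*
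$$\mathrm{VC}^*_\alpha(d,n)\ge\min\big(\lfloor n/3\rfloor^2,\ (2^{16}\alpha)^{-(d-1)/2}\big).$$

**Earth mover's distance.** Let $P\subset\mathbb R^2$ consist of $d\ge2$ points. For $b\in\mathbb R^P$ with coordinate sum zero, let $\|b\|_P$ be the minimum Euclidean cost of transporting the positive part of $b$ to its negative part. This defines a $(d-1)$-dimensional normed space $\mathrm{EMD}(P)$.

After scaling and adding the uniform distribution, any finite configuration in this space consists of probability histograms. The next theorem, proved in Appendix C, therefore also holds for embeddings as histograms.

**Theorem 4.4** (Earth mover's distance).

1. *For every $\gamma>0$, the grid $P=\{1,\dots,\sqrt d\}^2$ satisfies $\mathrm{VC}_0(\mathrm{EMD}(P),n)=\Omega_\gamma(\min(n^2,nd^{4/3-\gamma}))$.*
2. *Some set $P$ of $d$ points in the plane satisfies $\mathrm{VC}_0(\mathrm{EMD}(P),n)=\Omega(\min(n^2,nd^2))$ for all $n$.*
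3. *Every set $P$ of $d$ points satisfies $\mathrm{VC}_0(\mathrm{EMD}(P),n)=O(\min(n^2,nd^2))$.*

## 5 Conclusion

For general norms, dimension controls the sample complexity only together with the margin. Each coordinate can contribute $\Theta(\log(2/\alpha))$ to the VC dimension, and no more. Our lower bounds for exact comparisons use exponentially small margins, and Theorem 3.2 shows that this is necessary.

We leave two questions open. The first is the exponent of $d$ for the pixel grid, which lies between $4/3$ and $2$. The second is whether a nearly linear bound holds for exact $\ell_p$ comparisons when $p$ is irrational. Theorem 3.2 covers these norms at every positive margin.

## A Lower Bound of Section 3

The following lemma prescribes a norm in separated directions.

**Lemma A.1.** *Let $\|\cdot\|$ be a norm with $\|x\|\le|x|$. Let $(u_j)$ be a finite or countable family of Euclidean unit vectors. Suppose that numbers $c_j\in[1,2]$ satisfy $c_j|\langle u_i,u_j\rangle|\le1$ for all $i\ne j$. Then*
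$$\|x\|'=\max\Big(\|x\|,\ \sup_jc_j|\langle x,u_j\rangle|\Big)$$
*is a norm with $\|u_j\|'=c_j$ for all $j$.*

*Proof.* The expression is a supremum of seminorms and lies between $\|x\|$ and $2|x|$, so it is a norm. At $x=u_j$, the $j$-th term equals $c_j$ and all other terms are at most 1. ∎

To check the hypothesis, let $u,u'$ be unit vectors parallel to $p=(h,1)$ and $p'=(h',1)$, where $|h|,|h'|\le5$. The sine of their angle is $|p\wedge p'|/(|p||p'|)\ge|h-h'|/26$. Since $(1-x)^{-1/2}\ge1+x/2$, we get
$$\big(1+2^{-11}|h-h'|^2\big)\,|\langle u,u'\rangle|\le1.\tag{5}$$

**The planar configuration.** For an integer $t\ge1$ and $\theta\in(0,1]$, the configuration $\Gamma(t,\theta)$ consists of the points
$$y_i=(-\theta2^{-i},0),\qquad z_i=(\theta2^{-i},0),\qquad x_s=(0,s),$$
where $i\in[t]$ and $s\in[1,2)$ is a multiple of $2^{-t}$.

The vectors $x_s-y_i$ and $x_s-z_i$ have equal Euclidean length. They are parallel to $(h,1)$ with $h=\pm\theta2^{-i}/s$. These $2t\cdot2^t$ values of $h$ satisfy $\theta2^{-t-1}<|h|\le\theta/2$, and any two differ by at least $\theta2^{-2t-2}$.

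Identify the $2^t$ values of $s$ with the labelings of $t$ triplets. Given $\beta>0$, for each pair $(s,i)$ assign $c=1$ to the direction from the positive example to $x_s$, and $c=1+\beta$ to the direction from the negative example. Whenever Lemma A.1 applies to these values, the resulting norm stores $t$ bits with every margin $\alpha<\beta$.

*Proof of Theorem 3.1.* Use all the configurations $\Gamma(t,2^{-2t})$ with $t=1,2,4,8,\dots$. In configuration $t$ we have $2^{-3t-1}<|h|\le2^{-2t-1}$. Each of its values $h$ is therefore at distance at least $2^{-4t-2}$ from every other value, in any of the configurations.

By (5), Lemma A.1 applies to all configurations at once, with the Euclidean norm as the base and $\beta_t=2^{-8t-15}$. We obtain a planar space $Y$ with $|x|\le\|x\|_Y\le2|x|$. For every power of two $t\ge1$, it stores $t$ bits with any margin below $\beta_t$.

Let $X_d$ be the $\ell_\infty$-sum of $b=\lfloor d/2\rfloor$ copies of $Y$, with an extra copy of $\mathbb R$ if $d$ is odd. An anchor has a point $x_s$ in each copy of $Y$, chosen independently. The pair indexed by $(l,i)\in[b]\times[t]$ has $y_i$ and $z_i$, respectively, in copy $l$. Both of its points equal $(0,3/2)$ in every other copy.

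In either distance, copy $l$ contributes at least 1 and each other copy contributes at most 1. Thus copy $l$ determines both distances, and $X_d$ stores $bt$ bits with any margin $\alpha<\beta_t$. For $0<\alpha<2^{-23}$ we can take $t=\Omega(\log(1/\alpha))$. For $\alpha=0$ we can take $t$ arbitrarily large.

For $\alpha\ge2^{-23}$, note that $X_d$ contains $\ell_\infty^b$ isometrically. An anchor in $\{-1,1\}^b$ has distances 1 and 3 to the points $\pm2e_i$, in the order given by its $i$-th coordinate. Hence $X_d$ stores $b$ bits with margin 1. In all cases, Lemma 2.4 finishes the proof. ∎

## B Variations

### B.1 Typical Norms

*Proof of Theorem 4.1.* The norms that store $t$ bits with margin 0 form an open set, because this property is witnessed by finitely many strict inequalities. By Lemma 2.4, it suffices to show that this set is dense for each $t$.

Scale a given norm so that its maximum on the Euclidean sphere is 1, attained at $u$. A norming functional of $u$ has Euclidean length at most 1 and takes the value 1 at $u$. It therefore equals $\langle\cdot,u\rangle$, and
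$$|\langle x,u\rangle|\le\|x\|\le|x|.$$

Place $\Gamma(t,\theta)$ in a plane whose vertical axis is $u$. For sufficiently small $\beta$, Lemma A.1 gives a norm $\|\cdot\|'$ that stores $t$ bits. All prescribed directions satisfy $|u_j-u|\le\theta$, so
$$\|x\|\le\|x\|'\le(1+\beta)(\|x\|+\theta|x|).$$
Letting $\theta$ and $\beta$ tend to zero proves density. ∎

### B.2 The Optimal Constant in the Plane

*Proof of Theorem 4.2.* We may assume that $n$ is large. Choose an odd prime $N\in[\sqrt n,2\sqrt n]$, and put $k=\lfloor n/N\rfloor$ and $\zeta=e^{2\pi i/N}$. We use $k$ concentric regular polygons, with vertices
$$p_{a,j}=r_a\zeta^j,\qquad a\in[k],\ j\in\mathbb Z_N.$$

For generic positive radii, the vectors $p_{a,j}-p_{b,l}$ with $a<b$ and $j\ne l$ are pairwise nonparallel. To see this, we check that the determinant of any two is a nonzero polynomial in the radii.

- If they involve different pairs of polygons, some radius occurs in only one of them. Varying it changes that vector's direction, because $\zeta^j$ and $\zeta^l$ are nonparallel.
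- If they involve the same pair $a<b$, with indices $(j,l)\ne(j',l')$, then the coefficients of $r_a^2$ and $r_b^2$ are $\sin(2\pi(j'-j)/N)$ and $\sin(2\pi(l'-l)/N)$. These are not both zero.

Fix $a<b$ and $1\le t\le(N-1)/2$. The segments from $p_{a,j}$ to $p_{b,j\pm t}$ have a common length and form a single cycle with $2N$ edges. Two consecutive edges define a triplet, anchored at their common vertex. Keep $2N-1$ of these triplets. Over all cycles, the number of triplets is
$$\binom k2\frac{N-1}2(2N-1)=\binom n2-O(n^{3/2}).$$

The comparisons within each cycle form a path on its segments. Any labeling orients this path, so it is consistent with some assignment of values in $[1,1+\beta]$ to the segments.

For each labeling of the whole set, take a rotated copy of the configuration. Choose the rotations so that the segments in all copies are pairwise nonparallel. For sufficiently small $\beta$, Lemma A.1 applied to the Euclidean norm multiplies the length of every segment by its assigned value. Each copy then satisfies its labeling. The resulting norm is within a factor $1+\beta$ of the Euclidean norm. ∎

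### B.3 Learning the Norm

*Proof of Theorem 4.3.* **Upper bound.** By John's theorem, after a linear map every unit ball lies between the Euclidean balls of radii 1 and $\sqrt d$. Bronshtein (1976) proved that the convex subsets of a fixed ball in $\mathbb R^d$ have $\eta$-covering number $\exp(O_d(\eta^{-(d-1)/2}))$ in Hausdorff distance.

Consequently, there is a list of $\exp(O_d(\alpha^{-(d-1)/2}))$ norms that approximates every norm within a factor $1+\alpha/10$, up to a linear map. A labeling satisfiable with margin $\alpha$ in some norm is then satisfiable with margin $\alpha/2$ in a listed norm. By (4), a shattered set of size $m\ge n$ obeys
$$2^m\le\exp\big(O_d(\alpha^{-(d-1)/2})\big)\,(m/n)^{2n}(4/\alpha)^{Cnd}.$$
Together with (1), this gives the upper bound.

**Lower bound.** By Theorem 3.1, it remains to prove the second statement. Put $s=16\alpha^{1/4}\le1$. Let $A$ be a maximal $s$-separated subset of the Euclidean unit ball in $\mathbb R^{d-1}$, so that $|A|\ge s^{-(d-1)}$. Let $B=(s/4)A$. The sums $a+b$ for distinct pairs $(a,b)\in A\times B$ are at least $s^2/4$ apart.

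Place anchors at $(3e_1+a,0)$ and pairs of examples at $(-b,\pm1)$. Every anchor is equidistant from the two points of every pair. The difference vectors are parallel to $(h,1)$ with $h=\pm(3e_1+a+b)$. These vectors $h$ have length at most 5 and are at least $s^2/4$ apart.

By (5) and Lemma A.1, we can multiply each distance independently by either 1 or $1+2^{-15}s^4=1+2\alpha$. Thus every labeling is satisfiable with margin $\alpha$. Using $\min(|A|,\lfloor n/3\rfloor)$ anchors and equally many pairs proves the claim. ∎

## C Contrastive Learning under the Earth Mover's Distance

A *network* is a directed graph with a cost per unit of flow on each arc. A flow has *supply* $b$ if outflow minus inflow equals $b$ at every node. Flows may be negative unless a bound is stated.

### C.1 A Network That Reads Digits

Fix positive weights $w_1,\dots,w_K$ with $w_{i+1}\le w_i/3$. The *counter* has the following arcs for each level $i\in[K]$:

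- capacity arcs $s_i\to s_i'$ and $t_i'\to t_i$, of cost 0;
- overflow arcs $s_i\to t_i'$ and $s_i'\to t_i$, of cost $w_i$;
- links $s_i'\to s_{i+1}$ and $t_{i+1}\to t_i'$, of cost 0.

It also has an arc $s_{K+1}\to t_{K+1}$ of cost 0.

For $0\le i\le K$, let $\Phi_i(\tau)$ be the minimum cost of sending $\tau$ units from $s_1$ to $t_1$ under two restrictions. All overflow arcs carry nonnegative flow, and each capacity arc of a level $l\le i$ carries at most $2^{-l}$.

**Lemma C.1.** *For every $B\subseteq[K]$ there is $\tau$ such that $\Phi_i(\tau)-\Phi_{i-1}(\tau)$ is at least $2^{-K}w_i$ for $i\in B$, and is zero for $i\in[K]\setminus B$.*

*Proof.* Fix $i$. Put $\kappa_l=2^{-l}$ for $l\le i$, and $\kappa_l=\infty$ otherwise. If $\tau$ units enter level $l$, the constraints at that level say that each overflow arc carries at least $(\tau-\kappa_l)_+$. If the total overflow is $q$, then $\tau-q$ units enter the next level. The optimal cost from level $l$ onward therefore satisfies
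$$U_l(\tau)=\min_{q\ge2(\tau-\kappa_l)_+}\big(w_lq+U_{l+1}(\tau-q)\big),\qquad U_{K+1}=0.$$

By downward induction, the minimum is attained at the smallest $q$, and $U_l$ is $3w_l$-Lipschitz. Indeed, $U_{l+1}$ is $w_l$-Lipschitz, and the map $\tau\mapsto\tau-2(\tau-\kappa_l)_+$ is 1-Lipschitz. Hence
$$\Phi_i(\tau)=\sum_{l\le i}2w_l(\tau_l-2^{-l})_+,\qquad\text{where }\tau_1=\tau,\quad\tau_{l+1}=2^{-l}-|\tau_l-2^{-l}|.$$

Now work backward from $\tau_{K+1}=2^{-K-1}$. Set $\tau_l=2^{1-l}-\tau_{l+1}$ if $l\in B$, and $\tau_l=\tau_{l+1}$ otherwise. Each $\tau_{l+1}$ is an odd multiple of $2^{-K-1}$ in $(0,2^{-l})$, so the recursion holds. Moreover, $\tau_l-2^{-l}$ is at least $2^{-K-1}$ for $l\in B$ and is negative otherwise. ∎

A *selector* is a zero-cost network that shares only the nodes $s_1,t_1$ with the counter and has *storage nodes* $a_1,\dots,a_D$. For each $j$, it must contain two vertex-disjoint connected subgraphs, ignoring directions. One contains $a_j$ and $s_1$. The other contains $t_1$ and all remaining storage nodes.

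**A drawing of the counter.** Choose positive even integers $h_1,\dots,h_{K+1}$ with $h_i=h_{i+1}+2$, and place
$$s_i=(-h_i,(-1)^ih_i),\qquad s_i'=(-h_i,(-1)^{i+1}h_{i+1}),\qquad t_i=-s_i,\qquad t_i'=-s_i'.$$
The four nodes of level $i$ divide the boundary of $[-h_i,h_i]^2$ into its capacity and overflow arcs. Each overflow arc contains a whole horizontal side, traversed from left to right. The links are horizontal segments of length 2. The final arc follows two sides of the innermost square.

This is a planar drawing along edges of the lattice $2\mathbb Z^2$, with $s_1$ and $t_1$ on the outer face.

### C.2 From Networks to Transport in the Plane

Subdivide each arc of a network into a path with a positive even number of edges. Color the resulting graph $H$ properly red and blue, with all original nodes red. Place its vertices at distinct points of the plane, and give each vertex $v$ a radius $r_v$. The *slack* of a red–blue pair $u,v$ is $|u-v|-r_u-r_v$.

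We call this a *disc model* of the network if two conditions hold.

1. Along the path of each arc, the signed sum of the slacks equals the cost of the arc. Red-to-blue steps count positively and blue-to-red steps negatively.
2. The slack of every nonadjacent red–blue pair exceeds the sum of the absolute slacks of all edges of $H$.

**Lemma C.2.** *Consider a $K$-level counter with a selector that has $D$ storage nodes. If $P$ contains the vertices of a disc model of this network, then $\mathrm{EMD}(P)$ stores $DK$ bits with margin 0.*

*Proof.* We first express flow costs as distances. Fix finite lower and upper bounds on all arcs, and a supply $b$ that is feasible for them. Orient the edges of $H$ from red to blue.

A flow $\varphi$ on the network corresponds to a flow $\psi$ on $H$ that alternates between $\varphi_e$ and $-\varphi_e$ along the path of each arc $e$. Both signs occur on every path. The two-sided bounds on $\varphi$ are therefore equivalent to lower bounds $\psi\ge\ell$ on the edges of $H$.

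Let $y$ be the supply of $\ell$, viewed as a flow. The vectors $\psi-\ell$ are exactly the nonnegative flows on $H$ with supply $b-y$. In particular, $b-y$ is nonnegative on red points and nonpositive on blue points. These flows are its transport plans supported on $H$.

Every optimal transport plan $\mu^*$ for $b-y$ is supported on $H$. Otherwise, compare it with a plan $\mu$ supported on $H$, and decompose $\mu^*-\mu$ into simple cycles that agree with it in sign. One of these cycles has a positive entry on a non-edge of $H$, and all its negative entries are on edges of $H$. The radii cancel around the cycle, so its cost is positive by condition 2. Subtracting a small multiple of it improves $\mu^*$, a contradiction.

By condition 1, the Euclidean cost of $\psi$ equals $\sum_vr_vb_v$ plus the network cost of $\varphi$. Writing $\mathrm{OPT}(b)$ for the minimum network cost, we obtain
$$\|b-y\|_P=\sum_vr_vb_v+\mathrm{OPT}(b)+c,\qquad c=-\sum_{uv\in H}|u-v|\,\ell_{uv}.\tag{6}$$
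Here $y$ and $c$ depend only on the bounds. Relaxing one bound increases $c$ linearly.

We now construct the anchors and the pairs. Given sets $B_1,\dots,B_D\subseteq[K]$, let $\tau^{(j)}$ be the number that Lemma C.1 assigns to $B_j$. The anchor is
$$b=\sum_j\tau^{(j)}(\mathbf 1_{a_j}-\mathbf 1_{t_1}).$$

For $(j,i)\in[D]\times[K]$, force zero flow on all selector arcs outside the two subgraphs associated with $j$. Exactly $\tau^{(j)}$ units must then cross the counter. On the counter, impose either the bounds defining $\Phi_i$ or those defining $\Phi_{i-1}$.

Replace all missing bounds by finite ones, large enough to preserve the optimal values for the finitely many anchors. The two systems of bounds give points $y,z$ and constants $c_y,c_z$ as in (6). By further relaxing one artificial bound in one of the systems, we arrange that $c_z-c_y=2^{-K-1}w_i$. Then
$$\|b-y\|_P-\|b-z\|_P=\Phi_i(\tau^{(j)})-\Phi_{i-1}(\tau^{(j)})-2^{-K-1}w_i.$$
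This is positive if $i\in B_j$ and negative otherwise. The pair $y,z$ does not depend on the anchor, as required. ∎

### C.3 The Pixel Grid

*Proof of Theorem 4.4(1).* We may assume that $\gamma<1/4$ and that $d$ is large in terms of $\gamma$. Let $N$ be a large odd integer, and put $k=\lfloor N^{2-4\gamma}\rfloor$ and $K=\lfloor k/2\rfloor$.

**Choosing the weights.** For integers $a,b$ with $|a-N|\le N/100$ and $0\le b\le N/100$, define
$$\theta(a,b)=2\big(\sqrt{a^2+b^2}-(2N-a)\big).$$
Then $|\theta(a,b)|\le N/20$.

There are $\Omega(N^2)$ such pairs. By the divisor bound, a positive integer up to $2N^2$ has $N^{o(1)}$ representations as a sum of two squares. Hence $a^2+b^2$ takes at least $N^{2-\gamma}$ values. Only $O(N^{2-2\gamma})$ of these are divisible by a square $q^2$ with $q>N^{2\gamma}$. Among the others, each squarefree part occurs at most $N^{2\gamma}$ times. We can therefore choose $k$ pairs whose squarefree parts are distinct and greater than 1.

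Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). The corresponding numbers $\theta_1,\dots,\theta_k$ thus have $2^k$ distinct subset sums. Some interval of length $1/4$ contains at least $2^k/(kN)\ge2\cdot3^K$ of them.

Let $w_1$ be the diameter of this set of sums. Split its convex hull into three equal intervals, keep one containing the most sums, and let $w_2$ be the diameter of the remaining set. Continuing in this way gives
$$0<w_i\le\tfrac14,\qquad w_{i+1}\le w_i/3,\qquad w_i=\sum_{l=1}^k\xi_{il}\theta_l\quad\text{with }\xi_{il}\in\{-1,0,1\}.$$

**Placing the counter.** Use the drawing from Appendix C.1 with $h_{K+1}=2k$, and add two wires. The first runs left from $s_1$ to $(-h_1-2,-h_1)$. The second runs two units up from $t_1$, and then left to $(-h_1-2,h_1+2)$.

Take all integer points of the drawing as vertices, colored red when the coordinate sum is even. They form an induced subgraph of $\mathbb Z^2$. Scale by $N$, and give every vertex radius $N/2$. All edges now have slack zero, and nonadjacent red–blue pairs are at distance at least $\sqrt5N$.

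Each overflow arc of level $i$ contains a horizontal run of $4k$ steps starting at a red vertex. Replace this run by $k$ blocks, one for each term $\xi_{il}\theta_l$. For $\theta_l=\theta(a,b)$, the steps of the block are as follows.

| $\xi_{il}$ | Steps |
|---|---|
| $1$ | $(a,b),\ (2N-a,0),\ (a,-b),\ (2N-a,0)$ |
| $-1$ | $(2N-a,0),\ (a,b),\ (2N-a,0),\ (a,-b)$ |
| $0$ | four steps $(N,0)$ |

Each block has displacement $(4N,0)$, and the alternating sum of its step lengths is $\xi_{il}\theta_l$. Every vertex moves by at most $N/100$ in each coordinate.

Order the blocks so that all partial sums of their terms have absolute value at most $N/20$. To do so, choose a term of sign opposite to the current sum whenever one remains. If the current sum is nonzero and no such term remains, the sums move monotonically to $w_i$.

Starting with radius $N/2$, choose successive radii along the run so that all edges except the last have slack zero. Keep radius $N/2$ at the final vertex. The last edge then has slack $-w_i$, so condition 1 holds.

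Between blocks, the radii differ from $N/2$ by at most $N/20$. Every step length is within $N/99$ of $N$, so all radii lie in $[0.4N,0.6N]$. Every nonadjacent red–blue pair therefore has slack at least $(\sqrt5-0.03-1.2)N>N$.

**Placing the selector.** Translate the construction so that the wires end at $(\frac{N+1}2,0)$ and $(\frac{N+1}2,2R)$, where $R=N(h_1+1)$. Add a grid network with red nodes
$$v_{i,j}=(-1-2i,\,2j),\qquad0\le i,j\le R,$$
and with a blue vertex at the midpoint of each arc. Join $v_{0,0}$ and $v_{0,R}$ to the wires through blue vertices $(0,0)$ and $(0,2R)$. The wires thus become selector arcs to $s_1$ and $t_1$. Give all new vertices radius $1/2$, so that every new edge has slack zero.

Nonadjacent red–blue pairs of new vertices have slack at least $\sqrt5-1>1$. It remains to compare a new disc with an old one. The two connecting discs lie in the half-plane $x\le1/2$, and the other new discs lie in $x\le-1/2$. The discs at the wire ends lie in $x\ge1/2$, and the other old discs lie in $x\ge3/2$. Each connecting vertex is at distance at least $2R$ from the opposite wire end. Thus every nonadjacent red–blue pair has slack at least 1. The absolute slacks of the edges sum to $2\sum_iw_i\le3/4$, so condition 2 holds.

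The storage nodes are the $v_{i,j}$ with $1\le i,j\le R-2$ and $j$ odd. To select $v_{i,j}$, go from $v_{0,0}$ along column 0 to row $j-1$, along that row to column $i$, and then to $v_{i,j}$. This path contains no other storage node.

Every other storage node reaches column $R$ without meeting the path. It does so along its own row, or through row $j+1$ if its own row is $j$. It then reaches $v_{0,R}$ along column $R$ and row $R$. The grid is therefore a selector with $D=\Theta(R^2)$.

**Counting.** All vertices are integer points in a square of side $O(R)$, and $R=\Theta(N^{3-4\gamma})$. Choose the largest odd $N$ for which the construction fits in $P$. Then $D=\Theta(d)$ and
$$K=\Omega\big(d^{(1-2\gamma)/(3-4\gamma)}\big)=\Omega(d^{1/3-\gamma}).$$
Lemmas C.2 and 2.4 complete the proof. ∎

### C.4 Arbitrary Bins

*Proof of Theorem 4.4(2).* Take $D=K$, and use the selector with arcs $a_j\to s_1$ and $a_j\to t_1$. The network is planar. Subdivide each arc once, obtaining a simple planar graph $H$ with $O(K)$ vertices.

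By the circle packing theorem (Koebe, 1936), there are discs with disjoint interiors, one for each vertex, that are tangent exactly for adjacent vertices. Their centers and radii give slack zero on edges and positive slack on all other red–blue pairs.

Let $q$ be the blue center on an arc from $u$ to $v$. The function $q\mapsto|q-u|-|q-v|$ has nonzero gradient there, because the two neighboring discs touch the blue disc at different points. A small displacement of $q$ therefore gives the arc any sufficiently small signed slack sum.

Take $w_i=\eta3^{-i}$ with $\eta>0$ sufficiently small, and move the blue centers of the overflow arcs accordingly. Condition 1 holds by construction, and condition 2 holds by continuity. We can take $K=\Theta(d)$ and add arbitrary points to reach $d$ bins. Lemmas C.2 and 2.4 give the bound for large $d$. For bounded $d$, it follows because every nonzero normed space stores one bit. ∎

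*Proof of Theorem 4.4(3).* An optimal transport plan can be supported on a forest. Hence
$$\|b\|_P=\min_T\sum_{uv\in T}|u-v|\,\Big|\sum_{p\in S_{uv}}b_p\Big|,$$
where $T$ ranges over spanning trees on $P$ and $S_{uv}$ is one component of $T-uv$.

Consider a region in which all nontrivial subset sums of $b$ have fixed signs. There the norm is a minimum of linear functions, so it is concave. It is also convex and homogeneous, and hence linear on the region.

An embedding has $\ell=n(d-1)$ parameters. For $m\ge\ell$ triplets, the signs of at most $2^{d+1}m$ nonzero linear forms determine these regions for all compared distances. By perturbing the embedding, we may assume that none of these forms vanishes. Once their signs are fixed, the labels are the signs of $m$ further linear forms. If the triplets are shattered, Fact 2.3 gives
$$2^m\le\left(\frac{4e\,2^{d+1}m}\ell\right)^\ell\left(\frac{4em}\ell\right)^\ell.$$
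Thus $m=O(\ell d)=O(nd^2)$. The bound $O(n^2)$ follows from (1). ∎
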